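\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\def\var{\mathop{\rm var}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\pf}{\noindent\textbf{proof:} }
\newcommand{\QED}{\begin{flushright}{\it Q.E.D.}\end{flushright}}

\begin{document}

\title{Detailed Balance and Optimal Certification of Convergence for Markov Chain Monte Carlo Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Markov chain Monte Carlo (MCMC) run can pass the usual convergence diagnostics while missing most of the target distribution $\pi$. We construct a one-dimensional statistic, computed from a single run and the unnormalized weights of the visited states, that guards against this. For every sampler in detailed balance, from every starting point and with no assumption on mixing, it is a finite-sample lower confidence bound for the normalizing constant. Given an accurate upper bound on that constant, which is also necessary, we obtain a stopping rule with guaranteed error. At fixed accuracy and up to logarithmic factors, the rule stops within $t/\|\pi\|_2$ steps after burn-in, where $t$ is the unknown relaxation time. The number of states plays no role. For every target on which the cost exceeds that of ordinary Monte Carlo estimation, we prove a lower bound that matches it up to logarithms, including the dependence on the accuracy. The lower bound holds even for diagnostics that may restart the chain. We apply the results to simulated annealing and to continuous targets.
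\end{abstract}

\begin{center}
1. INTRODUCTION
\end{center}

Suppose that a distribution $\pi=w/Z$ is specified through weights $w$, and that the mean $\pi(h)$ of a bounded function is to be estimated from a Markov chain with stationary distribution $\pi$. The user must decide from the output when to stop. Error bounds for a finite run usually require a bound on the mixing rate, which is seldom available. Comparisons of parallel chains (Gelman and Rubin 1992) and fixed-width rules (Jones, Haran, Caffo, and Neath 2006) are justified asymptotically, and common diagnostics can be passed by a chain that has never left one mode (Cowles and Carlin 1996; Smola 2026). A rigorous alternative is to estimate the relaxation time $t$ from the run itself (Hsu, Kontorovich, Levin, Peres, and Szepesv\'ari 2017). This takes about $t/\min_x\pi_x$ steps, enough to visit every state.

Cosma and Asgharian (2008) proposed to exploit two facts that the user does know: the sampler satisfies detailed balance, and the weight of each visited state can be computed. Their statistic $V_n$ measures the dispersion of the ratios $f_x=\hat\pi_x/w_x$, where $\hat\pi$ is the empirical distribution. They studied its limit law under stationarity, but found that a stable value is inconclusive. Indeed, for a chain that never moves, $V_n$ is proportional to $n$, so the relative differences that they monitor tend to zero. They also noted that the ratios may settle at the wrong level because $Z$ is unknown.

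We show that the unknown $Z$ is the only obstacle to a dependable criterion of this kind, and we determine how long such a criterion must take. There are three main results.

First, one run of any reversible sampler yields lower confidence bounds for $Z$ and for the unnormalized integral of any positive function (Theorem~\ref{valid}). They hold at all times simultaneously, and use no transition probabilities and no information about mixing. An upper bound on $Z$ turns them into confidence intervals for $\pi(h)$.

Second, the bounds reach accuracy $\epsilon$ within about $tN(\epsilon^{-2})$ steps after burn-in (Theorem~\ref{fast}). Here $N(y)$ is essentially the number of independent draws from $\pi$ needed to see $y$ repeats, and $N(y)\le y/\|\pi\|_2$. The cost is therefore set by the heaviest states. Repeated visits to a set of very small probability can certify convergence on the whole space.

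Third, for every target with $N(\epsilon^{-2})$ larger than a constant times $\epsilon^{-2}$, any valid diagnostic needs order $tN(\epsilon^{-2})$ steps on some sampler with relaxation time $t$ (Theorem~\ref{lower}). Restarts do not help. For the remaining targets our bound is already the usual Monte Carlo cost $t/\epsilon^2$, up to logarithms.

Section 2 fixes notation and collects the concentration inequalities. Section 3 defines the statistic, proves the three theorems and gives the stopping rule. Section 4 contains two applications. Section 5 compares the results with earlier work and states their limitations.

\begin{center}
2. PRELIMINARIES
\end{center}

Let $w$ be a finite Borel measure on a Polish space $S$, and put $Z=w(S)$ and $\pi=w/Z$. Write $w(g)=\int g\,dw$, $w_x=w(\{x\})$ and $\|\pi\|_2^2=\sum_x\pi_x^2$. Sums over $x$ run over the atoms of $w$, and all functions are measurable. The main case is a countable $S$ with $w_x=\exp(-E_x)$ for an energy function $E$. The letters $K$ and $c$ denote positive absolute constants, which may differ between statements.

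\begin{definition}
A transition kernel $P$ satisfies detailed balance if $w(dx)P(x,dy)=w(dy)P(y,dx)$. Its relaxation time $t\in[1,\infty]$ is defined by letting $1-1/t$ be the norm of $P$ on the mean-zero functions in $L^2(\pi)$. If $t<\infty$, put
\[
\kappa=\max\Big\{1,\ \sup_{x:\pi_x>0}\ \sum_{j\ge0}\big(P^j(x,x)-\pi_x\big)\Big\}.
\]
\end{definition}

The number $\kappa$ measures how often the chain revisits a state before forgetting it. By the spectral theorem, $P^j(x,x)-\pi_x$ is the $j$th moment of a measure of mass at most one on $[-1+1/t,\,1-1/t]$. So the series is at most $t$, and its partial sums with an even number of terms do not exceed its total. Hence
\begin{equation}\label{green}
1\le\kappa\le t,\qquad \sum_{j<s}P^j(x,x)\le(s+1)\pi_x+\kappa .
\end{equation}

\begin{definition}
A diagnostic observes a chain $X_0,X_1,\ldots$ together with the values $w_{X_s}$ and $h(X_s)$. At a possibly randomized stopping time $\tau\le\infty$ it reports a number $\hat h$. It is $(\epsilon,\delta)$-valid for $w$ if
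\[
\Prob\big(\tau<\infty,\ |\hat h-\pi(h)|>\epsilon\big)\le\delta
\]
for every kernel in detailed balance with $w$, every initial law, and every $h:S\to[0,1]$.
\end{definition}

\begin{definition}\label{Ndef}
Let $I(u)=\sum_x\min\{u\pi_x,\,u^2\pi_x^2\}$. If $\pi$ has an atom, let $N$ be the inverse of the continuous increasing function $I$.
\end{definition}

For $b\ge1$ we have $I(bu)\ge bI(u)$, and so $N(by)\le bN(y)$. Also
\begin{equation}\label{Nbounds}
\max\big\{y,\ \sqrt y/\|\pi\|_2\big\}\le N(y)\le y/\|\pi\|_2\qquad(y\ge1).
\end{equation}
The left inequality is immediate. For the right one, take $u=y/\|\pi\|_2$. Then $u\pi_x\le y$ for every $x$, so $I(u)\ge\sum_xu^2\pi_x^2/y=y$.

We use the following published inequality (Lezaud 1998; Paulin 2015).

\begin{theorem}{\textbf{Bernstein's inequality.}}\label{bern}
Let $X$ be stationary and reversible with relaxation time $t$, and let $|f-\pi(f)|\le1$. For $y\ge1$, with probability at least $1-e^{-y}$,
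\[
\Big|\sum_{i=1}^sf(X_i)-s\pi(f)\Big|\le K\Big(\sqrt{ty\,s\var_\pi(f)}+ty\Big).
\]
\end{theorem}

We also need a delayed form of the standard exponential martingale bounds.

\begin{lemma}\label{mart}
Let $(\mathcal F_j)$ be a filtration, $d\ge1$ an integer and $\gamma>0$. For $1\le j\le n$, let $\xi_j\ge0$ be $\mathcal F_{j+d}$-measurable and put $\mu_j=\E(\xi_j\mid\mathcal F_j)$. Each of the following inequalities holds with probability at least $1-e^{-\gamma}$.
\begin{enumerate}
\item[(a)] If all $\mu_j\le1$, then $\sum_j\log\xi_j\le d\gamma$.
\item[(b)] If all $\xi_j\le b$ and $a\ge1$, then $\sum_j\mu_j\le(1+1/a)\big(\sum_j\xi_j+abd\gamma\big)$.
\item[(c)] If all $\xi_j\le b$ and $a\ge1$, then $\sum_j\xi_j\le(1+1/a)\sum_j\mu_j+abd\gamma$.
\end{enumerate}
\end{lemma}

\pf In (a), the product of the $\xi_j$ over one residue class modulo $d$ has mean at most one. H\"older's inequality gives $\E\prod_j\xi_j^{1/d}\le1$, and Markov's inequality proves (a). If $\xi_j\le b$, convexity shows that $\exp\{(\lambda\xi_j-(e^\lambda-1)\mu_j)/b\}$ has conditional mean at most one for every real $\lambda$. Apply (a) to these variables with $\lambda=-1/a$ and with $\lambda=1/a$. Then use $1-e^{-1/a}\ge1/(a+1)$ and $e^{1/a}-1\le1/a+1/a^2$.
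\QED

\begin{center}
3. DETAILED BALANCE AND CERTIFIED CONVERGENCE
\end{center}

Fix $\delta\in(0,1/2]$ and an integer $a\ge1$, which sets the precision. The run is examined at several scales. A \textit{stage} consists of a burn-in $B$, a lag $L$ and a sample size $n$, all in $\{1,2,4,\ldots\}$, and a level $\theta=2^{-r}$ with $r\in\mathbb Z$. For a given stage put
\[
H=\{x:\theta\le w_x<2\theta\},\qquad \ell=aL,\qquad
\gamma=\log\frac{64\,BLn^2(1+|r|)^2}{\delta}.
\]
The band $H$ is finite. We never need its size or its mass, only whether the current state belongs to it.

Let $\rho_1<\rho_2<\cdots$ be the times $s\ge B$ at which $X_s\in H$, and put $U_j=X_{\rho_j}$. The stage is \textit{complete} at time $\rho_{n+L+\ell}$. Define
\[
C=\sum_{1\le i\le j\le n}\frac{\Ind(U_{j+2L}=U_i)}{w_{U_i}},\qquad
\beta=\max_x\#\{i\le n:U_i=x\}.
\]
Thus $2C/n^2$ is essentially the weighted sum of squares $\sum_xw_xf_x^2$ for the chain $U$, with pairs of nearby times left out. For a function $g$, form the overlapping batch means
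\[
F_j(g)=\frac1\ell\sum_{\rho_{j+L}\le s<\rho_{j+L+\ell}}g(X_s),\qquad j=1,\ldots,n.
\]
For $g>0$, our statistic is
\begin{equation}\label{W}
W(g)=\frac{n^2\,e^{-4\ell\gamma/n}}{2(1+1/a)\,(C+2\ell\beta\gamma/\theta)}\ \prod_{j=1}^nF_j(g)^{1/n}.
\end{equation}
The first factor estimates the weight of the part of $H$ that the chain is exploring. The geometric mean extends this estimate from $H$ to $S$.

\begin{flushleft}
3.1 Theoretical approach
\end{flushleft}

\begin{theorem}\label{valid}
Let $P$ be any kernel in detailed balance with $w$, let the initial law be arbitrary, and fix $g:S\to(0,\infty)$. With probability at least $1-\delta/2$, every stage that is ever completed satisfies $W(g)\le w(g)$.
\end{theorem}

\pf We may assume that $w(g)<\infty$. Fix a stage and condition on $\rho_1<\infty$.

\textit{Step 1: excursions.} Reversing a path of length $s$ gives
\begin{align*}
&\sum_{x\in H}w_x\,\E_x\big[g(X_s);\,X_1,\ldots,X_s\notin H\big]\\
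&\qquad=\int g(y)\,\Prob_y(\text{the first visit to $H$ is at time }s)\,w(dy).
\end{align*}
Let $\rho^+$ be the first positive time in $H$. Summing over $s\ge0$ gives Kac's inequality
\begin{equation}\label{kac}
\sum_{x\in H}w_x\,\E_x\sum_{0\le s<\rho^+}g(X_s)\le w(g).
\end{equation}
The case $g=1$ shows that the chain returns to $H$ almost surely. So $U$ is a Markov chain on $H$, with transition matrix $R$, say. Reversing excursions shows that $w_xR(x,y)=w_yR(y,x)$.

For the chain started at $x\in H$, let $F$ be the sum of $g$ over the first $\ell$ excursions, divided by $\ell$. Put $\phi(x)=\E_x\sqrt F$. The restriction of $w$ to $H$ is invariant for $R$, so (\ref{kac}) gives
\begin{equation}\label{phi}
\sum_{x\in H}w_x\phi(x)^2\le\sum_{x\in H}w_x\E_xF\le w(g).
\end{equation}

\textit{Step 2: a pathwise inequality.} Let $\mathcal F_j$ be the history of $X$ up to time $\rho_j$, and let $\nu_j(x)=\#\{i\le j:U_i=x\}$. Then $C=\sum_{j\le n}\xi_j$, where
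\begin{equation}\label{xi}
\xi_j=\frac{\nu_j(U_{j+2L})}{w_{U_{j+2L}}},\qquad
\mu_j=\E(\xi_j\mid\mathcal F_j)=\sum_{i\le j}\frac{R^{2L}(U_j,U_i)}{w_{U_i}}.
\end{equation}
Consider the random measure $\sigma=\sum_{j\le n}R^L(U_j,\cdot)$. By detailed balance, $R^L(U_i,x)/w_x=R^L(x,U_i)/w_{U_i}$. Therefore, on every path,
\begin{equation}\label{key}
\sum_{x\in H}\frac{\sigma(x)^2}{w_x}
=\sum_{i,j\le n}\frac{R^{2L}(U_j,U_i)}{w_{U_i}}\le2\sum_{j\le n}\mu_j ,
\end{equation}
because the terms of the double sum are nonnegative and symmetric in $i$ and $j$.

For each $k\in\{1,\ldots,n\}$, apply Lemma~\ref{mart}(b) to $\xi_j\Ind(\max_x\nu_j(x)\le k)$, with $b=k/\theta$ and $d=2L$. The $j$th indicator is $\mathcal F_j$-measurable, and all the indicators equal one when $\beta=k$. So, outside an event of probability at most $ne^{-\gamma}$,
\begin{equation}\label{comp}
\sum_j\mu_j\le(1+1/a)(C+2\ell\beta\gamma/\theta).
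\end{equation}

\textit{Step 3: the batch means.} Put $m_j=\E(\sqrt{F_j(g)}\mid\mathcal F_j)=R^L\phi(U_j)>0$, so that $\sum_jm_j=\sigma(\phi)$. Apply Lemma~\ref{mart}(a) to $\sqrt{F_j(g)}/m_j$ with $d=2\ell\ge L+\ell$. Then bound the geometric mean of the $m_j$ by their arithmetic mean. Outside an event of probability at most $e^{-\gamma}$,
\begin{equation}\label{geo}
n^2e^{-4\ell\gamma/n}\prod_jF_j(g)^{1/n}\le\sigma(\phi)^2 .
\end{equation}

The Cauchy--Schwarz inequality, with (\ref{phi}) and (\ref{key}), gives $\sigma(\phi)^2\le2w(g)\sum_j\mu_j$. By (\ref{comp}) and (\ref{geo}), we conclude that $W(g)\le w(g)$ except with probability $(n+1)e^{-\gamma}$. The sum of these probabilities over $B$, $L$, $n$ and $r$ is at most $(\delta/64)\cdot2\cdot2\cdot(10/3)\cdot2.3<\delta/2$.
\QED

Stationarity of $w$ alone would not suffice. For the deterministic rotation of $m$ states of unit weight, $C=0$ as long as $n+2L\le m$, and $W(1)$ reaches order $m^2/\log m$.

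We next show that the bound becomes sharp when the sampler is in fact good. The quantities $t$, $\kappa$, $B_0$ and $Z$ in the statement are not used to compute $W$.

\begin{theorem}\label{fast}
Let $0<\epsilon\le1/2$ and $a=\lceil K_0/\epsilon\rceil$, where $K_0$ is a sufficiently large absolute constant. Suppose that $\pi$ has an atom and that $P$ satisfies detailed balance with $t<\infty$. Let $B_0\ge1$ be a time at which the law of the chain is within $\delta/4$ of $\pi$ in total variation. Put
\[
T=\kappa\,N\Big(\frac{t}{\kappa\epsilon^2}\Big)\le t\,N(\epsilon^{-2}),\qquad
\Lambda=\log\frac{TB_0(2+|\log Z|)}{\delta}.
\]
For each $g:S\to[1,2]$, with probability at least $1-\delta/2$, some stage completed by time $2B_0+KT\Lambda^4$ has $W(g)\ge(1-\epsilon/4)\,w(g)$.
\end{theorem}

\pf \textit{Step 1: choice of the stage.} We have $T\ge t/\epsilon^2$ by (\ref{Nbounds}), and by definition
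\[
\sum_x\min\Big\{\frac{T\pi_x}{t},\ \frac{T^2\pi_x^2}{t\kappa}\Big\}=\epsilon^{-2}.
\]
Atoms with $\pi_x<T^{-2}$ contribute at most $1\le\epsilon^{-2}/2$. The others lie in $O(\log T)$ bands, each with at most $2T^2$ states and with $|r|\le|\log_2Z|+O(\log T)$. One of these bands, $H$, contributes at least $c\epsilon^{-2}/\Lambda$. Write $M=|H|$ and $p=\pi(H)$. On $H$ we have $p/(2M)\le\pi_x\le2p/M$. Hence both $Tp/t$ and $2T^2p^2/(Mt\kappa)$ are at least $c\epsilon^{-2}/\Lambda$, and
\begin{equation}\label{band}
ta^2+a\sqrt{Mt\kappa}=O(pT\Lambda).
\end{equation}

Put $\Gamma=K_1\Lambda$. Let $B$, $L$ and $n$ be the least powers of two with
\[
B\ge B_0,\qquad L\ge t\Gamma,\qquad n\ge\Gamma^3\big(ta^2+a\sqrt{Mt\kappa}\big),
\]
and put $T'=\lceil8n/p\rceil$. The numbers $\gamma$, $\log T'$, $\log M$ and $\log a$ are all $O(\Lambda+\log K_1)$. So we can fix the constant $K_1$ large enough that
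\begin{equation}\label{choice}
\gamma\le\Gamma,\qquad 2Me^{-\Gamma}\le1/a,\qquad (2T'^2+M+1)e^{-\Gamma}\le\delta/4 .
\end{equation}
By (\ref{band}), $T'=O(T\Lambda^4)$. At a cost of $\delta/4$ in probability, we may suppose that $X_B\sim\pi$. In the remaining steps the implied constants do not depend on $K_0$ or $K_1$.

\textit{Step 2: the batch means.} Apply Theorem~\ref{bern} with $y=\Gamma$ to $g$ and to the indicator of $H$, on every subinterval of $[B,B+T')$. All these bounds hold except with probability $2T'^2e^{-\Gamma}$. The whole interval then contains at least $4n$ visits to $H$, so the stage is completed within it.

If a subinterval of length $s$ contains $k\ge\ell$ visits to $H$, then $s\ge k\ge at\Gamma$. The bound for the indicator gives $ps=k(1+O(\sqrt{t\Gamma/k}))$. The bound for $g$ then shows that its sum over the subinterval is
\[
\frac{k\,\pi(g)}p\Big(1+O\big(\sqrt{t\Gamma/k}\,\big)\Big).
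\]
Write $F_j(g)=(1+z_j)\pi(g)/p$. The case $k=\ell$ gives $z_j=O(a^{-1/2})$ for every $j$. The sum $\sum_jF_j(g)$ is an average of $\ell$ sums of $g$, each over $n$ consecutive excursions. So the case $k=n$ gives $n^{-1}\sum_jz_j=O(1/a)$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
\begin{equation}\label{geolow}
\prod_jF_j(g)^{1/n}\ge\big(1-O(1/a)\big)\,\pi(g)/p .
\end{equation}

\textit{Step 3: the multiplicities.} By (\ref{green}), the chain started at $x\in H$ makes on average at most $v=20n/M+\kappa$ visits to $x$ in $T'$ steps. By Markov's inequality and the strong Markov property, the probability of more than $i\lceil2v\rceil$ visits to $x$ in $[B,B+T')$ is at most $2^{-i}$. So, except with probability $Me^{-\Gamma}$, no state of $H$ is visited more than $\beta_0=\lceil2\Gamma\rceil\lceil2v\rceil$ times in that interval. On this event and that of Step 2, $\beta\le\beta_0$. Since $w(H)\le2\theta M$, the choice of $n$ gives
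\begin{equation}\label{pen}
\frac{\ell\beta_0\Gamma}{\theta}=O\Big(\frac{at\Gamma^3(n+M\kappa)}{w(H)}\Big)=O\Big(\frac{n^2}{a\,w(H)}\Big).
\end{equation}

\textit{Step 4: the repeats.} We first check that $R$ has relaxation time at most $t$. Let $f$ vanish off $H$ and have $\pi(f)=0$. Let $\tilde f(y)$ be the expected value of $f$ at the first visit to $H$ from $y$. Then $\tilde f-P\tilde f$ vanishes off $H$ and equals $f-Rf$ on $H$. With $\mathcal E(f)=\langle f,f-Pf\rangle_\pi$, it follows that
\[
\mathcal E(\tilde f)=\langle f,f-Rf\rangle_\pi,\qquad
\mathcal E(f)=\mathcal E(\tilde f)+\mathcal E(f-\tilde f).
\]
Since $\tilde f=f$ on $H$, we have $\var_\pi(\tilde f)\ge\pi(f^2)$. Therefore
\[
\pi(f^2)/t\le\langle f,f-Rf\rangle_\pi\le\mathcal E(f)\le(2-1/t)\,\pi(f^2),
\]
as claimed. The spectral expansion of $R$ and (\ref{choice}) now give
\[
\frac{R^{2L}(x,y)}{w_y}\le\frac{1+2Me^{-2L/t}}{w(H)}\le\frac{1+1/a}{w(H)}\qquad(x,y\in H).
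\]
Thus $\mu_j\le(1+1/a)j/w(H)$ in (\ref{xi}). Apply Lemma~\ref{mart}(c) to $\xi_j\Ind(\max_x\nu_j(x)\le\beta_0)$, with $\Gamma$ in place of $\gamma$. After excluding a further event of probability $e^{-\Gamma}$, (\ref{pen}) yields
\[
C+2\ell\beta\gamma/\theta\le\big(1+O(1/a)\big)\frac{n^2}{2w(H)} .
\]

Finally, $\ell\gamma/n=O(1/a)$ and $w(H)\pi(g)/p=w(g)$. Substituting these facts and (\ref{geolow}) in (\ref{W}) gives $W(g)\ge(1-O(1/a))w(g)$, which suffices for large $K_0$. By (\ref{choice}), the excluded events have total probability at most $\delta/2$.
\QED

We turn to the lower bound. Take a countable partition of $S$ into cells of probabilities $p_i>0$, and let $I_p$ and $N_p$ be the functions of Definition~\ref{Ndef} for the distribution $(p_i)$. For $t\ge1$, the \textit{cell sampler} draws the next state from $\pi$ with probability $1/t$. Otherwise it draws from $\pi$ conditioned on the current cell. It satisfies detailed balance, and with at least two cells its relaxation time is $t$.

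\begin{theorem}\label{lower}
There are absolute constants $c,K>0$ with the following property. Let $\epsilon\le1/16$ and $\delta\le1/8$, and suppose that $N_p(\epsilon^{-2})\ge K\epsilon^{-2}$. For every $h:S\to[0,1]$, every $(\epsilon,\delta)$-valid diagnostic applied to the stationary cell sampler satisfies
\[
\Prob\big(\tau>c\,t\,N_p(\epsilon^{-2})\big)\ge1/2 .
\]
This holds even if the diagnostic knows all of $w$, and may start each transition from any state that it has already visited.
\end{theorem}

\pf Let $u=c_1N_p(\epsilon^{-2})$ for a small constant $c_1$, so that $I_p(u)\le c_1\epsilon^{-2}$. We choose $c_1$ first and $K$ afterwards. Put $\lambda_i=up_i$, and call cell $i$ light if $\lambda_i\le1$. The other cells have total probability at most $I_p(u)/u\le1/K\le1/2$.

\textit{Step 1: a hidden set.} Hide each light cell independently with probability $q=8\epsilon$, and let $D$ be the union of the hidden cells. Then $\E\pi(D)\ge4\epsilon$ and
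\[
\var\pi(D)\le qI_p(u)/u^2\le8\epsilon^3/(c_1K^2).
\]
For large $K$, Chebyshev's inequality gives $\Prob(\pi(D)\le2\epsilon)\le1/20$.

When $D\ne S$, consider the kernel that fixes the points of $D$ and acts on $D^c$ as the cell sampler for $\pi(\cdot\mid D^c)$. Start it from $\pi(\cdot\mid D^c)$. It is in detailed balance with $w$ and never visits $D$. Resetting $h$ to $0$ on $D$, or to $1$, leaves all observations unchanged. If $\pi(D)>2\epsilon$, no answer is correct for both of these functions. So on this chain a valid diagnostic stops with probability at most $2\delta$.

\textit{Step 2: two lists of cells.} Under $\Prob_0$, let cell $i$ occur a Poisson$(\lambda_i)$ number of times, independently over $i$. Under $\Prob_1$, first draw $D$ and then use the means $A_i\lambda_i$, where $A_i=0$ for hidden cells and $A_i=\alpha=1/(1-q)$ for all others. In both cases, arrange the occurrences in uniformly random order. Under $\Prob_0$ the list is an independent sample from $(p_i)$ of Poisson length. Under $\Prob_1$, given $D$, it is such a sample from $(p_i)$ conditioned on not being hidden.

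Let $(A_i')$ be an independent copy of $(A_i)$. The Poisson likelihood ratios give
\[
1+\chi^2(\Prob_1\|\Prob_0)=\prod_i\E\exp\{\lambda_i(A_i-1)(A_i'-1)\}.
\]
For a light cell, $A_i-1$ has mean zero, variance $\alpha-1$ and modulus at most one. Since $e^z\le1+z+z^2$ for $|z|\le1$, its factor is at most $1+\lambda_i^2(\alpha-1)^2$. For any other cell the factor is $\exp\{\lambda_i(\alpha-1)^2\}$. As $\alpha-1\le16\epsilon$, the product is at most
\[
\exp\{256\epsilon^2I_p(u)\}\le e^{256c_1}.
\]
For small $c_1$, the two laws of the list are thus within $1/20$ in total variation.

\textit{Step 3: running the diagnostic.} Generate the observations from the list. Use its next entry as the cell of the initial state and of each step at which an independent coin of probability $1/t$ succeeds. Draw states within cells from $\pi$. This procedure also works when the diagnostic chooses where each transition starts.

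Let $\mathcal A$ be the event that the diagnostic stops before an entry beyond the end of the list is needed. By Step 1, $\Prob_1(\mathcal A)\le2\delta+1/20$. Hence $\Prob_0(\mathcal A)\le7/20$. By Markov's inequality, the first $\lfloor tu/100\rfloor$ steps use more than $1+u/4$ entries with probability at most $1/25$. Since $u\ge256c_1K$, for large $K$ the list has fewer than $1+u/4$ entries with $\Prob_0$-probability at most $1/20$. So for the cell sampler, $\Prob(\tau\le tu/100)\le7/20+1/25+1/20<1/2$.
\QED

For a countable $S$, take the states themselves as cells. Then $N_p=N$, and the lower bound matches the bound $tN(\epsilon^{-2})$ of Theorem~\ref{fast} up to the factor $\Lambda^4$. For a general $S$, take the atoms as cells and cut the remainder finely, so that $N_p$ approaches $N$. The reducible kernels in the proof are only a convenience: they can be made ergodic by drawing from $\pi$ with an arbitrarily small probability at each step.

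\begin{example}\label{unif}
Let $\pi$ be uniform on $m$ states. Then $N(y)=\max\{y,\sqrt{my}\}$, and
\[
T=\max\big\{t/\epsilon^2,\ \sqrt{mt\kappa}/\epsilon\big\}.
\]
The dependence on $\kappa$ is also sharp. With cells of size $k\le t$, the cell sampler has $\kappa\le2t/k$. If $m/k\ge K^2\epsilon^{-2}$, Theorem~\ref{lower} gives the lower bound $ct\sqrt{m/k}/\epsilon$. For the lazy random walk on a connected regular graph, $\kappa=O(\sqrt t)$ and $t=O(m^2)$; see Ben-Hamou, Oliveira, and Peres (2018, Section 3). At fixed accuracy, one run of length $t^{3/4}\sqrt m$ then suffices, up to logarithms.
\end{example}

\begin{flushleft}
3.2 Implementation
\end{flushleft}

Suppose that a number $\bar Z\ge Z$ is known. Given $\epsilon$, $\delta$ and $h:S\to[0,1]$, take $a$ as in Theorem~\ref{fast} and proceed as follows.
\begin{enumerate}
\item Run the chain. For $g=1+h$ and $g=2-h$, let $W^*(g)$ be the largest value of $W(g)$ over the stages completed so far, or zero if there are none.
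\item Compute $h_-=W^*(1+h)/\bar Z-1$ and $h_+=2-W^*(2-h)/\bar Z$.
\item Stop as soon as $h_+-h_-\le2\epsilon$, and report $\hat h=(h_-+h_+)/2$.
\end{enumerate}

\begin{corollary}\label{rule}
This rule is $(\epsilon,\delta)$-valid. If $\bar Z\le(1+\epsilon/4)Z$ and the hypotheses of Theorem~\ref{fast} hold, it stops by time $2B_0+KT\Lambda^4$ with probability at least $1-\delta$.
\end{corollary}

\pf By Theorem~\ref{valid}, with probability at least $1-\delta$ we have $h_-\le\pi(h)\le h_+$ at all times. By Theorem~\ref{fast}, with probability at least $1-\delta$ both functions satisfy $W^*(g)/\bar Z\ge(1-\epsilon/2)\pi(g)\ge\pi(g)-\epsilon$ by the stated time.
\QED

An upper bound of this order of accuracy is necessary. Suppose that a diagnostic must be valid both for $w$ and for $w$ with one extra isolated state, which carries more than a fraction $2\epsilon$ of the new total. The value of $h$ at that state is never observed. As in Step 1 of the proof of Theorem~\ref{lower}, the diagnostic then stops with probability at most $2\delta$, however good the sampler for $w$ is.

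The single number $W(1)/\bar Z$ also serves as a criterion that does not refer to any particular $h$.

\begin{corollary}\label{station}
Let $\epsilon\le1/2$. Stop at the first completed stage with $W(1)\ge e^{-\epsilon^2}\bar Z$, and for this stage put $\hat h=n^{-1}\sum_jF_j(h)/F_j(1)$. This diagnostic is $(2\epsilon,\delta)$-valid.
\end{corollary}

\pf With probability at least $1-\delta$, Theorem~\ref{valid} applies to both $1+\epsilon h$ and $1-\epsilon h$. Using $\log(1+z)\ge z-z^2$ in each batch, we get
\[
Ze^{\pm\epsilon\hat h-2\epsilon^2}\le W(1)\,e^{\pm\epsilon\hat h-\epsilon^2}\le W(1\pm\epsilon h)\le Z\big(1\pm\epsilon\pi(h)\big)\le Ze^{\pm\epsilon\pi(h)}.
\]
Taking logarithms gives $|\hat h-\pi(h)|\le2\epsilon$.
\QED

If $\bar Z\le(1+\epsilon^2/4)Z$, this stopping time is bounded by Theorem~\ref{fast}, with $\epsilon^2$ in place of $\epsilon$ throughout. On stopping, choose a batch uniformly and then a time uniformly within it. The state $Y$ at that time satisfies $\E(h(Y)\mid X)=\hat h$ for every $h$. So whenever the rule stops with probability at least $1-\delta$, the law of $Y$ is within $2\epsilon+2\delta$ of $\pi$ in total variation, however $Y$ is defined when the rule does not stop.

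\begin{center}
4. APPLICATIONS
\end{center}
\begin{flushleft}
4.1 Application 1: simulated annealing
\end{flushleft}

Let $S$ be finite. At temperature $\vartheta$ the weights are $w_x=\exp(-E_x/\vartheta)$, with total $Z(\vartheta)$. Theorem~\ref{valid} allows any initial law, so it applies at each temperature whatever happened earlier in the schedule. By (\ref{Nbounds}), the quantity $T$ in Theorem~\ref{fast} satisfies
\[
T\le\frac{t}{\epsilon^2\|\pi\|_2}=\frac{t}{\epsilon^2}\cdot\frac{Z(\vartheta)}{\sqrt{Z(\vartheta/2)}} .
\]
As $\vartheta\to0$, the last factor tends to the square root of the number of minimizers of $E$. In contrast, $1/\min_x\pi_x$ grows exponentially in $1/\vartheta$ unless $E$ is constant.

Usually $Z(\vartheta)$ is unknown here, and only one-sided conclusions are possible. The run certifies the upper bound $-\vartheta\log W^*(1)$ on the free energy. On the same event, $\pi(A)\le w(A)/W^*(1)$ for all sets $A$ at once, including the set of best states found. Two samplers can also be compared without knowing $Z$, by the times they need to bring $W^*(1)$ up to a common level. Unlike the efficiency measure based on the stabilization of $V_n$, this comparison does not reward a sampler for being stuck.

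\begin{flushleft}
4.2 Application 2: continuous targets
\end{flushleft}

Cosma and Asgharian discretize the 10-dimensional funnel. Its first coordinate $x$ is normal with mean zero and variance $9$. Given $x$, the other nine are independent centered normals with variance $e^x$. Round each coordinate to the nearest point of the grid of width $0.01$ in $[-30,30]$, and use the resulting probabilities as weights. Then $Z=1$, and there are $m=6001^{10}$ states, so $\sqrt m>7\times10^{18}$.

For $x\in[-13,-12]$, the density of $x$ exceeds $1.1\times10^{-5}$, and all the other coordinates round to zero with probability above $0.66$. So there are $99$ states with probability above $7\times10^{-8}$ each, and $1/\|\pi\|_2<1.5\times10^6$. At fixed accuracy, it is this number, and not $m$ or $\sqrt m$, that multiplies the relaxation time in Corollary~\ref{rule}.

They also ask whether an assessment made on a discrete renewal chain carries over to the underlying continuous chain. Some renewal structure is needed. If $\pi$ has no atoms, Theorem~\ref{lower} with $t=1$ and finer and finer cells shows that a valid diagnostic never stops with probability at least $1/2$, even on independent draws.

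Renewals can, however, be added to any reversible sampler $P$ on $\mathbb R^d$. Let $w$ have density $e^{-E}$, and let $Q_i$ be disjoint boxes with known bounds $0<c_i\le\inf_{Q_i}e^{-E}$. After a step that ends at $x\in Q_i$, replace $x$ by the label $i$ with probability $c_ie^{E(x)}$. Call this kernel $J$. Before the next step, replace a label $i$ by a uniform point of $Q_i$. This second kernel is the adjoint $J^*$.

The chain $J^*PJ$ is therefore in detailed balance with $wJ$. This measure has total mass $Z$ and atoms of known weights $c_i\,{\rm vol}(Q_i)$. The operator $J$ is a contraction that preserves means, so the relaxation time is at most that of $P$. Extend $h$ to the labels by its averages over the boxes, assumed computable. This leaves its mean unchanged. Corollary~\ref{rule} then certifies the mean of $h$ under the continuous target, with no discretization error, even when the boxes cover only a small part of the space.

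\begin{center}
5. CONCLUSION
\end{center}

Under detailed balance, a single run can give a guaranteed lower bound on the weight it has explored. Certifying convergence thus reduces to bounding the normalizing constant from above. Outside the ordinary Monte Carlo regime, the run length needed is $tN(\epsilon^{-2})$ for each target, up to logarithms. In this sense one long run is as informative as any scheme of restarts from visited states.

The closest rigorous results count repeated states, as we do. Benjamini and Morris (2007) obtain an almost uniform vertex of a regular graph of known size $m$ in about $\sqrt m$ mixing times, using many independent walks from one vertex. Ben-Hamou, Oliveira, and Peres (2018) count intersections of independent walks. They show that $t^{3/4}\sqrt m$ steps are optimal for estimating the size of a regular graph, and give self-stopping algorithms that estimate either the number of edges or the mixing time when the other is known. Example~\ref{unif} attains that order, up to logarithms, without restarts.

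Bressan, Peserico, and Pretto (2018) identified the role of $1/\|\pi\|_2$. They estimate $Z$ in about $\epsilon^{-3}/\|\pi\|_2$ mixing times when the mixing time is known, and prove lower bounds for particular families of targets. Theorem~\ref{valid} is one-sided but needs no such knowledge, and Theorem~\ref{lower} applies to each target separately. The single-run methods of Hsu \textit{et al.}\ (2017) and Wolfer and Kontorovich (2019) need no weights and control mixing from every state, but their run lengths are at least linear in the number of states.

Several ingredients are borrowed. Using the unnormalized target to monitor convergence goes back at least to Ritter and Tanner (1992), and George and McCulloch (1997) estimated $Z$ from MCMC output by capture and recapture. Inequality (\ref{kac}) is a form of the return-time formula of Kac (1947), which Lee, Ozdaglar, and Shah (2013) use at a single state. The products in Lemma~\ref{mart}(a) are the usual device for bounding nonnegative means (Waudby-Smith and Ramdas 2024). A birthday bound for general reversible chains, due to Nazarov and Peres, is reported by Kim, Montenegro, Peres, and Tetali (2010). The lower bound uses the standard method of Poissonization and a $\chi^2$ bound for a mixture, and Section 4.2 is a variant of regenerative simulation (Mykland, Tierney, and Yu 1995). The step that removes the mixing assumption is the pathwise inequality (\ref{key}), which bounds a squared norm by the conditional expected number of repeats. Combining it with (\ref{phi}) lets one band of states speak for the whole target.

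There are limitations. Two-sided guarantees need an upper bound on $Z$, which many Bayesian problems do not supply. The quantity $1/\|\pi\|_2$ is often exponential in the dimension. Both restrictions are unavoidable for a diagnostic that is valid for all reversible samplers, which helps to explain the difficulty Cosma and Asgharian met in high dimensions. Our optimality statement concerns the worst sampler with a given target and relaxation time, and a particular sampler may admit a faster certificate. Finally, we have not optimized the constants or the factor $\Lambda^4$, and we have not tested the rule numerically.

\begin{center}
REFERENCES
\end{center}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ben-Hamou, A., Oliveira, R. I., and Peres, Y. (2018), ``Estimating graph parameters with random walks,'' arXiv:1709.00869.

Benjamini, I., and Morris, B. (2007), ``The birthday problem and Markov chain Monte Carlo,'' arXiv:math/0701390.

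Bressan, M., Peserico, E., and Pretto, L. (2018), ``On approximating the stationary distribution of time-reversible Markov chains,'' \textit{STACS}; arXiv:1801.00196.

Cosma, I. A., and Asgharian, M. (2008), ``Principle of detailed balance and convergence assessment of Markov chain Monte Carlo methods and simulated annealing,'' arXiv:0807.3151.

Cowles, M. K., and Carlin, B. P. (1996), ``Markov chain Monte Carlo convergence diagnostics: a comparative review,'' \textit{J. Amer. Statist. Assoc.}, 91, 883--904.

Gelman, A., and Rubin, D. B. (1992), ``Inference from iterative simulation using multiple sequences,'' \textit{Statist. Sci.}, 7, 457--472.

George, E. I., and McCulloch, R. E. (1997), ``Approaches for Bayesian variable selection,'' \textit{Statist. Sinica}, 7, 339--373.

Hsu, D., Kontorovich, A., Levin, D. A., Peres, Y., and Szepesv\'ari, C. (2017), ``Mixing time estimation in reversible Markov chains from a single sample path,'' arXiv:1708.07367.

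Jones, G. L., Haran, M., Caffo, B. S., and Neath, R. (2006), ``Fixed-width output analysis for Markov chain Monte Carlo,'' \textit{J. Amer. Statist. Assoc.}, 101, 1537--1547.

Kac, M. (1947), ``On the notion of recurrence in discrete stochastic processes,'' \textit{Bull. Amer. Math. Soc.}, 53, 1002--1010.

Kim, J. H., Montenegro, R., Peres, Y., and Tetali, P. (2010), ``A birthday paradox for Markov chains with an optimal bound for collision in the Pollard rho algorithm for discrete logarithm,'' \textit{Ann. Appl. Probab.}, 20; arXiv:0712.0220.

Lee, C. E., Ozdaglar, A., and Shah, D. (2013), ``Computing the stationary distribution, locally,'' \textit{Advances in Neural Information Processing Systems}, 26.

Lezaud, P. (1998), ``Chernoff-type bound for finite Markov chains,'' \textit{Ann. Appl. Probab.}, 8, 849--867.

Mykland, P., Tierney, L., and Yu, B. (1995), ``Regeneration in Markov chain samplers,'' \textit{J. Amer. Statist. Assoc.}, 90, 233--241.

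Paulin, D. (2015), ``Concentration inequalities for Markov chains by Marton couplings and spectral methods,'' \textit{Electron. J. Probab.}, 20, no.\ 79.

Ritter, C., and Tanner, M. A. (1992), ``Facilitating the Gibbs sampler: the Gibbs stopper and the griddy-Gibbs sampler,'' \textit{J. Amer. Statist. Assoc.}, 87, 861--868.

Smola, D. M. (2026), ``MCMC can see can't see,'' arXiv:2610.20020.

Waudby-Smith, I., and Ramdas, A. (2024), ``Estimating means of bounded random variables by betting,'' \textit{J. Roy. Statist. Soc. B}, 86, 1--27.

Wolfer, G., and Kontorovich, A. (2019), ``Estimating the mixing time of ergodic Markov chains,'' arXiv:1902.01224.
}

\end{document}
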